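# Acceleration Without a Condition Number via Polyak's Momentum: Training a Wide ReLU Network in Three Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak's momentum is known to train a wide one-layer ReLU network in about $\sqrt{\kappa}\log(1/\epsilon)$ iterations, where $\kappa$ is the condition number of the neural tangent kernel matrix. This is the optimal rate for quadratic problems. We show that the method can do far better on the network itself. Suppose that the initial momentum is Gaussian instead of zero. Then **three** iterations, with parameters fixed in advance, fit any bounded labels on any $n$ non-parallel unit inputs to accuracy $\epsilon$. A width of $\tilde O(n^2/(\Delta\epsilon^3))$ suffices, where $\Delta$ is the separation of the inputs. In contrast, in the infinite-width limit, every schedule of gradient descent or of momentum started at rest needs $\Omega(\sqrt\kappa)$ iterations in the worst case. The three-step result extends to deep ReLU networks. For any input distribution on the sphere in $\mathbb R^d$, $\lfloor d/2\rfloor+4$ iterations learn a classifier at the minimax rate for Lipschitz targets, however large the sample is. We also give a first-order method with linear rate $1/2$ at a fixed polynomial width. All the upper bounds come from the kink of the ReLU.

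## 1. Introduction

Polyak's momentum (Polyak, 1964) is a standard tool for training neural networks, and it is natural to ask how much time it can save. For general smooth strongly convex functions, no constant choice of its parameters accelerates (Goujaud et al., 2023). Positive results hold locally (Kassing & Weissmann, 2024) or under bounds on higher derivatives (arXiv:2612.10227).

For neural networks, Wang, Lin & Abernethy (2021) proved an accelerated rate for the one-layer ReLU network

$$
\mathcal N_W(x):=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\langle w^{(r)},x\rangle),\qquad \sigma(z)=\max\{z,0\}. \tag{1}
$$

Gradient descent needs about $\kappa$ iterations on this model, where $\kappa$ is the condition number of the neural tangent kernel (NTK) matrix (Jacot et al., 2018). They reduced this to $\sqrt\kappa$. Square-root improvements were later obtained for Nesterov's momentum on deep networks (Liao & Kyrillidis, 2024).

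> **Algorithm 1: Polyak's momentum with a schedule**
>
> 1. Required: step sizes $\eta_t$ and momentum parameters $\beta_t$.
> 2. Init: weights $W_0$ and initial momentum $V$. Set $W_{-1}=W_0-V$.
> 3. For $t=0,\dots,T-1$, update $W_{t+1}=W_t-\eta_t\nabla\ell(W_t)+\beta_t(W_t-W_{t-1})$.

One may expect that $\sqrt\kappa$ is the final answer. A wide network is close to a linear model, the loss of a linear model is quadratic, and $\sqrt\kappa$ is optimal for quadratics (Nemirovski & Yudin, 1983). By the same reasoning, momentum should lose its advantage once step sizes may vary, because Chebyshev steps already give $\sqrt\kappa$ (Young, 1953).

Both expectations are wrong. The momentum term stores gradients that were computed under earlier activation patterns. If the neurons have since turned through an angle $\theta$, the kernel through which such a gradient acts has changed. The change is of order $\theta^2$ off the diagonal but of order $\theta$ on the diagonal, because the ReLU has a kink. Hence the difference of two gradients acts on the residual as a multiple of the identity. Momentum can form this difference while barely changing the predictions, and can then amplify it.

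Our contributions are as follows.

- Three iterations of Algorithm 1 fit any non-parallel data with the network (1) (Theorem 3). Without the initial momentum, $\Omega(\sqrt\kappa)$ iterations are necessary at infinite width (Theorem 4).
- A number of iterations that is independent of the sample size suffices to learn at the minimax rate (Theorem 5).
- Three iterations also suffice for deep ReLU networks with all layers trained (Theorem 6).
- A first-order method with fixed coefficients halves the residual in every iteration, at a width that is independent of the accuracy (Theorem 7).

Rates free of $\kappa$ were previously known for (1) through second-order methods, which solve a linear system in the Gram matrix (Zhang et al., 2019; van den Brand et al., 2021). Gradient methods were known to be fast when the kernel is benign at initialization, as for Gaussian inputs (Daniely, 2020) or suitably normalized deep networks (Agarwal et al., 2021). Here the kernel may be arbitrarily ill-conditioned.

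Several ingredients have precedents. The kink is what makes the NTK matrix nonsingular (Du et al., 2019; Oymak & Soltanolkotabi, 2020). Differences of nearby neurons are used for memorization by Bubeck et al. (2020), and spiked kernels by Haas et al. (2023). Bai & Lee (2020) use randomization to suppress the NTK term. Unusual schedules help in other settings, including negative steps (Shugart & Altschuler, 2025) and very long ones (Musat & Boumal, 2026).

## 2. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The data satisfy $x_i\in\mathbb R^d$, $\|x_i\|=1$ and $|y_i|\le1$. The loss is $\ell(W)=\frac12\sum_{i=1}^n(\mathcal N_W(x_i)-y_i)^2$, and the residual is $\xi_t[i]=\mathcal N_{W_t}(x_i)-y_i$. The *separation* of the inputs is

$$\min_{i\ne j}\sqrt{1-\langle x_i,x_j\rangle^2}.$$

It is positive exactly when no two inputs are parallel. Throughout, $\epsilon,\delta,\Delta\in(0,1)$. The constants $c,C>0$ are absolute unless stated otherwise.

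### 2.1 Prior result of Polyak's momentum

The NTK matrix of (1) is $\bar H_{ij}=\langle x_i,x_j\rangle\,\Pr(\langle w,x_i\rangle\ge0,\langle w,x_j\rangle\ge0)$, where $w\sim N(0,I_d)$. Let $\lambda$ be its least eigenvalue and $\kappa$ its condition number.

**Theorem 1** (Theorem 9 in Wang et al., 2021). *Let the weights be i.i.d. standard Gaussian, let the $a_r$ be random signs, and let $V=0$. If $m=\Omega(\lambda^{-4}n^4\kappa^2\log^3(n/\delta))$, then suitable constant parameters give, with probability $1-\delta$,*

$$\|(\xi_t,\xi_{t-1})\|\le 8\sqrt{\hat\kappa}\Big(1-\frac1{4\sqrt{\hat\kappa}}\Big)^t\|(\xi_0,\xi_{-1})\|,\qquad\hat\kappa=\frac{4\kappa+1}3 .$$

Two inputs at angle $\phi\le\pi/2$ give a $2\times2$ block of $\bar H$ with least eigenvalue

$$\lambda(\phi)=\frac{1-\cos\phi}2+\frac{\phi\cos\phi}{2\pi}\le\sin\phi. \tag{2}$$

So the separation is at least $\lambda$ whenever all $\langle x_i,x_j\rangle\ge0$. This holds, for example, for inputs $(x',1)/\sqrt2$ with a bias coordinate.

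### 2.2 (One-layer ReLU network) Settings and Assumptions

Only the first layer is trained, using

$$\frac{\partial\ell(W_t)}{\partial w^{(r)}}=\frac{a_r}{\sqrt m}\sum_j\xi_t[j]\,\mathbb 1\{\langle w_t^{(r)},x_j\rangle\ge0\}\,x_j .$$

We use the usual paired initialization (Chizat et al., 2019; Munteanu et al., 2022). The width $m$ is even and $a_r=1=-a_{r+m/2}$ for $r\le m/2$. A *paired Gaussian matrix* has independent $N(0,I_d)$ rows for $r\le m/2$, and its row $r+m/2$ equals its row $r$. The network is identically zero at any linear combination of such matrices.

The matrix $W_0$ is paired Gaussian. Under a **random start**, $V$ is an independent paired Gaussian matrix with rows $v^{(r)}$. Under a **start at rest**, $V=0$.

### 2.3 (Deep ReLU network) Settings and Assumptions

For $L$ hidden layers of width $m$, let

$$h_0=x,\qquad z_l=W^{(l)}h_{l-1},\qquad h_l=\sqrt{2/m}\,\sigma(z_l),\qquad f_W(x)=\langle a,h_L\rangle .$$

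All of $W=(W^{(1)},\dots,W^{(L)},a)$ is trained. The model is the difference of two separately parametrized copies of $f$. Under a random start, the copies share their initial weights and their initial momentum, and all of these entries are independent $N(0,1)$ variables.

## 3. Modular Analysis

This section describes the predictions under an arbitrary schedule. Lemmas 1 and 2 and Corollary 1 are proved in Appendix A.

### 3.1 Realization: Momentum as motion along a line

**Lemma 1.** *Let $c_{-1}=-1$, $c_0=0$ and $c_{t+1}=c_t+\beta_t(c_t-c_{t-1})$. Let $b_{t,s}=\eta_s\sum_{j=s}^{t-1}\prod_{i=s+1}^{j}\beta_i$. For any loss, Algorithm 1 satisfies*

$$W_t=\Omega_t-\sum_{s<t}b_{t,s}\nabla\ell(W_s),\qquad\Omega_t:=W_0+c_tV. \tag{3}$$

*Conversely, let $0=c_0<c_1<\dots<c_T$ and $b_0,\dots,b_{T-1}\in\mathbb R$ be given. Then the schedule*

$$\beta_t=\frac{c_{t+1}-c_t}{c_t-c_{t-1}},\qquad\eta_t=b_t\,\frac{c_{t+1}-c_t}{c_T-c_t} \tag{4}$$

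*produces these $c_t$, and $b_{t,s}=b_s(c_t-c_s)/(c_T-c_s)$.*

The rows $\omega_t^{(r)}$ of $\Omega_t$ have law $N(0,\nu_t^2I_d)$. Here $\nu_t=\sqrt{1+c_t^2}$ under a random start, and $\nu_t=1$ at rest.

### 3.2 A key lemma on the two-time kernel

Define

$$H_{t,s}(x,x'):=\frac{\langle x,x'\rangle}m\sum_{r=1}^m\mathbb 1\{\langle\omega_t^{(r)},x\rangle\ge0\}\,\mathbb 1\{\langle\omega_s^{(r)},x'\rangle\ge0\}.$$

By the Gaussian orthant formula, its mean for unit vectors is $K_\theta(\langle x,x'\rangle)$, where

$$K_\theta(u):=\frac u4+\frac{u\arcsin(u\cos\theta)}{2\pi}.$$

The angle is $\theta=|\arctan c_t-\arctan c_s|$ under a random start, and $\theta=0$ at rest. The NTK is $K_0$.

**Lemma 2.** *Let $0\le\theta<\theta'\le\pi/2$ and $Q:=2\pi(K_\theta-K_{\theta'})/(\theta'-\theta)$. Then*

$$Q(1)=1,\qquad 0\le Q(u)\le\frac{\theta'}{\sqrt{1-u^2}}\quad\text{for }|u|<1 .$$

For small angles, the matrix $(Q(\langle x_i,x_j\rangle))_{ij}$ is therefore close to the identity, whatever the spectrum of $\bar H$.

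### 3.3 Meta theorem

**Theorem 2.** *Fix any schedule and either start. Let $B_0=0$ and $B_t=n\sum_{s<t}|b_{t,s}|(1+B_s)$. For every unit vector $x$, we have $|\mathcal N_{W_t}(x)|\le B_t$ and*

$$\mathcal N_{W_t}(x)=-\sum_{s<t}b_{t,s}\sum_{j=1}^nH_{t,s}(x,x_j)\,\xi_s[j]+\varphi_t(x),\qquad\mathbb E|\varphi_t(x)|\le\frac{2B_t}{\sqrt m}\max_{s\le t}\frac{B_s}{\nu_s}. \tag{5}$$

*Proof.* We first show by induction that $\|w_t^{(r)}-\omega_t^{(r)}\|\le B_t/\sqrt m$ for all $r$. Suppose this holds at time $s$. Since $\mathcal N_{\Omega_s}\equiv0$ and $\sigma$ is 1-Lipschitz, $|\mathcal N_{W_s}(x)|\le B_s$. Each row of $\nabla\ell(W_s)$ then has norm at most $n(1+B_s)/\sqrt m$, and (3) completes the induction.

Let $\pi_t(x)$ be the fraction of neurons with $|\langle\omega^{(r)}_t,x\rangle|\le B_t/\sqrt m$. The bound on the Gaussian density gives $\mathbb E\pi_t(x)\le B_t/(\nu_t\sqrt m)$. We also have

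$$|\sigma(z+e)-\sigma(z)-e\,\mathbb 1\{z\ge0\}|\le|e|\,\mathbb 1\{|z|\le|e|\}.$$

Hence $\mathcal N_{W_t}(x)$ is within $B_t\pi_t(x)$ of

$$\frac1{\sqrt m}\sum_ra_r\mathbb 1\{\langle\omega_t^{(r)},x\rangle\ge0\}\,\langle w_t^{(r)}-\omega_t^{(r)},x\rangle .$$

Substitute (3) and use $a_r^2=1$. This gives the sum in (5), except that the second indicator in $H_{t,s}$ is evaluated at $w_s^{(r)}$. Replacing $w_s^{(r)}$ by $\omega_s^{(r)}$ costs at most $\sum_{s<t}|b_{t,s}|(1+B_s)\sum_j\pi_s(x_j)$. Taking the expectations of the two errors proves (5). ∎

Our schedules have the following form. Choose angles $\pi/2>\theta_1>\dots>\theta_q>0$, weights $b_1,\dots,b_q$, and a large number $\Lambda$. The **probing schedule** is (4) with

$$T=q+1,\qquad b_0=0,\qquad c_s=\cot\theta_s\ \ (1\le s\le q),\qquad c_T=\Lambda .$$

Let $H_{\infty,s}$ denote $H_{t,s}$ with $v^{(r)}$ in place of $\omega_t^{(r)}$. Its mean is $K_{\theta_s}$.

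**Corollary 1.** *Let $B=n\sum_s|b_s|$ and $\Lambda\ge2(1+B)(1+c_q)$. Under a random start, the probing schedule satisfies, for every unit vector $x$,*

$$\mathbb E\big|\mathcal N_{W_T}(x)-F(x)\big|\le\frac{10(1+B)^2(1+c_q)}\Lambda,\qquad F(x):=\sum_{s=1}^qb_s\sum_{j=1}^nH_{\infty,s}(x,x_j)\,y_j .$$

Thus momentum can apply any signed combination of the kernels $K_{\theta_s}$ to the labels.

## 4. Main results

### 4.1 Training $\mathcal N_W$ in three steps

**Theorem 3.** *Let $\theta=\epsilon\Delta/(6n)$, $c_1=\cot2\theta$, $c_2=\cot\theta$ and $\Lambda\ge Cn^3/(\theta^3\epsilon\delta)$. Run Algorithm 1 from a random start with*

$$\eta_0=0,\qquad\eta_1=-\frac{2\pi}\theta\cdot\frac{c_2-c_1}{\Lambda-c_1},\qquad\eta_2=\frac{2\pi}\theta,$$

$$\beta_0=c_1,\qquad\beta_1=\frac{c_2-c_1}{c_1},\qquad\beta_2=\frac{\Lambda-c_2}{c_2-c_1}.$$

*Suppose that the separation is at least $\Delta$ and that*

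$$m\ge\frac{Cn^2\log(4n/\delta)}{\Delta\,\epsilon^3}.$$

*Then $\max_i|\mathcal N_{W_3}(x_i)-y_i|\le\epsilon$ with probability at least $1-\delta$.*

The schedule depends only on $(n,\Delta,\epsilon,\delta)$, and it uses two gradients. For labels $\pm1$, the choice $\epsilon=1/2$ classifies every sample correctly. In the situation described after (2), the width needed for this is $\tilde O(n^2/\lambda)$, compared with $\tilde O(n^4\kappa^2/\lambda^4)$ in Theorem 1.

The price is one negative step size, large momentum parameters, and a width that depends on $\epsilon$. The proof is in Appendix B.

### 4.2 The initial momentum is necessary

**Theorem 4.** *For every $\Delta\le1/8$ and $T\ge1$, there is a data set with $n=d=2T+2$, separation at least $\Delta$, and $\kappa=(1-\Delta)/\Delta$ that has the following property. For every real schedule started at rest, $\|\xi_T\|$ converges in probability as $m\to\infty$ to a limit that is at least $e^{-4T\sqrt\Delta}\,\|y\|$.*

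This covers gradient descent with arbitrary step sizes, including negative ones and ones tuned to the data. The schedule is held fixed as $m\to\infty$, and the schedule in Theorem 3 is also independent of $m$. Within this class, the $\sqrt\kappa$ rate of Theorem 1 is therefore optimal at rest, while a random start needs three iterations. The proof, in Appendix C, is the classical Chebyshev argument.

The exclusion of parallel inputs also matters. Since $K_\theta(u)-K_\theta(-u)=u/2$ for every $\theta$, antipodal pairs with opposite labels see a fixed kernel under either start.

### 4.3 Learning at the minimax rate in $\lfloor d/2\rfloor+4$ steps

The network of Theorem 3 interpolates with narrow spikes and is not designed to generalize. Higher differences at larger angles do generalize.

The network (1) is an even function plus a linear one, so we use the distance $D(x,x')=\min\{\|x-x'\|,\|x+x'\|\}$. It is the Euclidean distance for inputs with a bias coordinate as above. In this subsection, constants may depend on $d\ge2$.

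**Theorem 5.** *For each $n\ge C$ there is a schedule with $T=\lfloor d/2\rfloor+4$, depending only on $n$ and $d$, with the following property. Let the samples and a test point $(x,y)$ be i.i.d. from any distribution for which $f^*(x)=\mathbb E[y\mid x]$ is 1-Lipschitz with respect to $D$. Use a random start and $m\ge n^2$. Then*

$$\mathbb E\left|\frac{\mathcal N_{W_T}(x)}{p(x)}-f^*(x)\right|\le Cn^{-1/(d+1)},$$

*where $p$ is an almost surely positive function determined by $n$ and the law of $x$. Moreover:*

1. *For labels $\pm1$, the expected error of $\operatorname{sign}\mathcal N_{W_T}$ exceeds the Bayes error by at most $Cn^{-1/(d+1)}$.*
2. *For uniform inputs, $p$ is constant. Dividing the step sizes by $p$ gives $\mathbb E|\mathcal N_{W_T}(x)-f^*(x)|\le Cn^{-1/(d+1)}$.*

These are the minimax rates for Lipschitz functions of $d-1$ variables (Stone, 1982; Yang, 1999). The proof is in Appendix D.

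### 4.4 Training a deep ReLU network in three steps

**Theorem 6.** *Fix $L,n,\Delta,\epsilon,\delta$. For every $d$ and every sufficiently large $m$, there is a schedule with $T=3$ that has the following property. On every data set with separation at least $\Delta$, Algorithm 1 with a random start fits the deep network to $\max_i|\xi_3[i]|\le\epsilon$ with probability at least $1-\delta$.*

Here the schedule may depend on $m$, and we do not track the required width. The proof is in Appendix E.

### 4.5 A linear rate without a condition number at a fixed width

The dependence of the width on $\epsilon$ disappears if the method may keep more than one momentum vector.

**Theorem 7.** *Let $m\ge Cn^{12}\Delta^{-6}\log(4n/\delta)$. There is a method for (1) that evaluates $\nabla\ell$ at most 33 times per iteration. All its iterates and query points are linear combinations of earlier gradients and three paired Gaussian matrices, with coefficients depending only on $(n,\Delta,\delta,m)$. On every data set with separation at least $\Delta$, with probability at least $1-\delta$,*

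$$\|\xi_t\|\le2^{-t}\|y\|\qquad\text{for all }t\ge0 .$$

The method solves no linear system and uses no line search. The proof is in Appendix F.

## 5. Conclusion

On wide ReLU networks, the condition number of the tangent kernel does not limit the speed of Polyak's momentum. Gradients computed under different activation patterns can be combined into a nearly perfect preconditioner, which has no counterpart in the linearized model.

Our schedules are far from those used in practice, and we do not claim that they explain the success of a constant $\beta<1$. Two questions remain open. The first is whether Algorithm 1 itself can attain the rate of Theorem 7 at a fixed width. The second is whether nonnegative parameters can beat $\sqrt\kappa$ on all non-parallel data.

## A. Proof of Lemma 1, Lemma 2, and Corollary 1

*Proof of Lemma 1.* Unrolling the update gives

$$W_{j+1}-W_j=(c_{j+1}-c_j)V-\sum_{s\le j}\eta_s\Big(\prod_{i=s+1}^j\beta_i\Big)\nabla\ell(W_s).$$

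Summing over $j<t$ gives (3). Under (4), the product equals $(c_{j+1}-c_j)/(c_{s+1}-c_s)$. The sum that defines $b_{t,s}$ then telescopes. ∎

*Proof of Lemma 2.* The value $Q(u)$ is the average over $\vartheta\in(\theta,\theta')$ of

$$-2\pi\,\partial_\vartheta K_\vartheta(u)=\frac{u^2\sin\vartheta}{\sqrt{1-u^2\cos^2\vartheta}} .$$

This equals $1$ at $u=1$. For $|u|<1$ it lies in $[0,\theta'/\sqrt{1-u^2}]$. ∎

*Proof of Corollary 1.* For $s<t\le q$, Lemma 1 gives $|b_{t,s}|\le|b_s|c_q/\Lambda$. By induction, $B_t\le2Bc_q/\Lambda\le1$ for $t\le q$. Since $b_{T,s}=b_s$, we get $B_T\le2B$. Also $\nu_T\ge\Lambda$.

We pass from (5) to $F(x)$ in three steps.

- Dropping $\varphi_T(x)$ costs at most $8B^2(1+c_q)/\Lambda$ in expectation.
- Replacing $\xi_s[j]$ by $-y_j$ costs at most $B\max_{s\le q}B_s\le2B^2c_q/\Lambda$.
- The signs of $\langle\omega_T^{(r)},x\rangle$ and $\langle v^{(r)},x\rangle$ differ with probability $\operatorname{arccot}(\Lambda)/\pi\le1/\Lambda$. So replacing $H_{T,s}$ by $H_{\infty,s}$ costs at most $B/\Lambda$ in expectation.

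Adding the three errors proves the claim. ∎

## B. Proof of Theorem 3

The schedule is the probing schedule with $(\theta_1,\theta_2)=(2\theta,\theta)$ and $b_2=-b_1=2\pi/\theta$.

**The mean.** We have $\mathbb EF(x_i)=\sum_jQ(\langle x_i,x_j\rangle)y_j$, with $Q$ as in Lemma 2 for $\theta'=2\theta$. Hence

$$|\mathbb EF(x_i)-y_i|\le2n\theta/\Delta=\epsilon/3 .$$

**The fluctuation.** The variable $F(x_i)$ is an average of $m/2$ independent copies of a variable $Z$, one for each pair of neurons. Fix a pair, with initial weight $w$ and initial momentum $v$. Let $E_j$ be the event that $\langle w+c_1v,x_j\rangle$ and $\langle w+c_2v,x_j\rangle$ have different signs, and let $S=\sum_j\mathbb 1_{E_j}$. Then $|Z|\le2\pi S/\theta\le2\pi n/\theta$.

The vector $G_j=(\langle w,x_j\rangle,\langle v,x_j\rangle)$ is standard Gaussian in $\mathbb R^2$. After a fixed rotation of $\mathbb R^2$, and up to a null set, $E_j$ is the event

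$$|G_j[2]|\le\tan(\theta/2)\,|G_j[1]| .$$

It has probability $\theta/\pi$ and is independent of $\|G_j\|$.

For $k\ne j$, write $G_k=uG_j+\sqrt{1-u^2}\,G'$, where $u=\langle x_j,x_k\rangle$ and $G'$ is an independent standard Gaussian vector. Given $G_j$ and $G'[1]$, the density of $G_k[2]$ is at most $1/(\sqrt{2\pi}\Delta)$. Since $\theta\le1/6$,

$$\Pr(E_k\mid G_j)\le\frac\theta{2\Delta}\,\mathbb E\big[\,|G_k[1]|\ \big|\ G_j\big]\le\frac\theta{2\Delta}(\|G_j\|+1).$$

Thus $\Pr(E_j\cap E_k)\le(\theta/\pi)(2\theta/\Delta)$, and

$$\mathbb ES^2\le\frac{n\theta}\pi\Big(1+\frac{2n\theta}\Delta\Big)\le n\theta .$$

So $\mathbb EZ^2\le4\pi^2n/\theta$. Bernstein's inequality and the assumption on $m$ give

$$\Pr\big(|F(x_i)-\mathbb EF(x_i)|>\epsilon/3\big)\le2\exp(-cm\theta\epsilon^2/n)\le\frac\delta{2n}.$$

**The network.** Here $B=4\pi n/\theta$ and $c_2\le1/\theta$. Corollary 1 and the assumption on $\Lambda$ give $\mathbb E|\mathcal N_{W_3}(x_i)-F(x_i)|\le\epsilon\delta/(6n)$. By Markov's inequality, this difference exceeds $\epsilon/3$ with probability at most $\delta/(2n)$.

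A union bound over $i$ completes the proof. ∎

## C. Proof of Theorem 4

At rest, $H_{t,s}(x_i,x_j)\to\bar H_{ij}$ in probability. The numbers $B_t$ do not depend on $m$, so $\varphi_t(x_i)\to0$ in (5). By induction, $\xi_t\to-P_t(\bar H)y$, where

$$P_t(z)=1-z\sum_{s<t}b_{t,s}P_s(z).$$

In particular, $\deg P_T\le T$ and $P_T(0)=1$.

Let $\mathcal T$ be the Chebyshev polynomial of degree $T$ for the interval $[\Delta,1/2]$. Let $\lambda_0<\dots<\lambda_T$ be the points of this interval where $|\mathcal T|=1$. Lagrange interpolation gives weights $\mu_i$ such that $P(0)=\sum_i\mu_iP(\lambda_i)$ whenever $\deg P\le T$. Both $\mu_i$ and $\mathcal T(\lambda_i)$ alternate in sign. Therefore

$$A:=\sum_i|\mu_i|=|\mathcal T(0)|\le\Big(\frac{1+\sqrt{2\Delta}}{1-\sqrt{2\Delta}}\Big)^T\le e^{4T\sqrt\Delta}.$$

The function $\lambda(\phi)$ in (2) is continuous, with $\lambda(0)=0$ and $\lambda(\pi/2)=1/2$. Choose $\phi_i$ with $\lambda(\phi_i)=\lambda_i$. Take $T+1$ mutually orthogonal planes. In the $i$-th plane, place two inputs at angle $\phi_i$, with labels $\pm\sqrt{|\mu_i|/A}$.

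By (2), the separation is at least $\Delta$. The matrix $\bar H$ is block diagonal. Its $i$-th block has eigenvalues $\lambda_i$ and $1-\lambda_i$, and the labels of that block form an eigenvector for $\lambda_i$. Hence $\kappa=(1-\Delta)/\Delta$, and

$$\frac{\|P_T(\bar H)y\|^2}{\|y\|^2}=\sum_i\frac{|\mu_i|}AP_T(\lambda_i)^2\ge\Big(\sum_i\frac{|\mu_i|}A|P_T(\lambda_i)|\Big)^2\ge\frac1{A^2}.\qquad∎$$

## D. Proof of Theorem 5

Constants here depend on $d$. Let $\tau=n^{-1/(d+1)}$, $k=\lfloor d/2\rfloor+2$ and $q=k+1$. Since $n\ge C$, we may assume $q\tau^2\le1/2$. Use the probing schedule with

$$\cos\theta_s=1-(q+1-s)\tau^2,\qquad b_s=\frac{2\pi}{n\tau}(-1)^{q-s}\binom k{s-1},\qquad\Lambda=Cn^2 .$$

Then $B\le C/\tau$ and $c_q\le1/\tau$. Put $Q=n\sum_sb_sK_{\theta_s}$.

**Step 1: $Q$ is a positive window.** We claim that

$$c\,\mathbb 1\{D(x,x')\le\tau\}\le Q(\langle x,x'\rangle)\le C\big(1+D(x,x')/\tau\big)^{-(d+2)}. \tag{6}$$

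Write $\arcsin z=\sum_{l\ge0}\alpha_lz^{2l+1}$, where $\alpha_l=\Theta((l+1)^{-3/2})$. The term $u/4$ of $K_\theta$ cancels in $Q$. Hence

$$Q(u)=\tau^{-1}\sum_{l\ge0}A_lu^{2l+2},$$

where $A_l/\alpha_l$ is the $k$-th forward difference of $\rho\mapsto\rho^{2l+1}$ at the nodes $\cos\theta_s$. By the mean value theorem for differences, there is $\rho_l\in[1-q\tau^2,1-\tau^2]$ with

$$A_l=\alpha_l\,\tau^{2k}\,(2l+1)(2l)\cdots(2l+2-k)\,\rho_l^{2l+1-k}.$$

Thus $0\le A_l\le C\tau^{2k}(l+1)^{k-3/2}e^{-2\tau^2l}$ for all $l$, and $A_l\ge c\tau^3$ for $\tau^{-2}\le l\le2\tau^{-2}$.

For $u=\langle x,x'\rangle$ we have $1-u^2\le D(x,x')^2\le2(1-u^2)$. If $D(x,x')\le\tau$, then $u^{2l+2}\ge c$ for $\tau^{-2}\le l\le2\tau^{-2}$. Summing over these $l$ proves the lower bound in (6).

For the upper bound, use $u^{2l}\le e^{-(1-u^2)l}$ and sum the series. This gives

$$Q(u)\le C\tau^{2k-1}(\tau^2+1-u^2)^{-(k-1/2)}.$$

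Since $2k-1\ge d+2$, the claim follows.

**Step 2: the kernel estimate.** This step follows the standard analysis of kernel rules (Györfi et al., 2002). Let $\mu$ be the law of $x$, and define

$$p(x)=\int Q(\langle x,x'\rangle)\,d\mu(x'),\qquad\bar F(x)=\frac1n\sum_jQ(\langle x,x_j\rangle)y_j .$$

A $D$-ball of radius $R\ge\tau$ is covered by $C(R/\tau)^{d-1}$ balls of radius $\tau/2$. On each small ball $S$, (6) gives $p\ge c\mu(S)$. So $p>0$ almost surely, and for every $x'$,

$$\int_{D(x,x')\le R}\frac{d\mu(x)}{p(x)}\le C(R/\tau)^{d-1}. \tag{7}$$

In particular, $\mathbb E[1/p(x)]\le C\tau^{1-d}$.

For the bias, we integrate over $x$ first and apply (6) and (7) on dyadic shells:

$$\mathbb E\Big|\frac{\mathbb E[\bar F(x)\mid x]}{p(x)}-f^*(x)\Big|\le\iint\frac{Q(\langle x,x'\rangle)D(x,x')}{p(x)}\,d\mu(x)\,d\mu(x')\le C\sum_{j\ge0}2^{-j(d+2)}\,2^j\tau\,2^{j(d-1)}\le C\tau .$$

For the variance, $0\le Q\le C$ gives $\operatorname{Var}(\bar F(x)\mid x)\le Cp(x)/n$. Hence

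$$\mathbb E\,\frac{|\bar F(x)-\mathbb E[\bar F(x)\mid x]|}{p(x)}\le C\sqrt{\tau^{1-d}/n}=C\tau .$$

**Step 3: the network.** Condition on the samples and on $x$. Then $F(x)$ is an average of $m/2$ independent terms that are bounded by $B$ and have mean $\bar F(x)$. Together with Corollary 1, this gives

$$\mathbb E\,\frac{|\mathcal N_{W_T}(x)-\bar F(x)|}{p(x)}\le C\tau^{1-d}\Big(\frac1{\tau\sqrt m}+\frac1{\tau^3\Lambda}\Big)\le C\tau,$$

because $m,\Lambda\ge n^2=\tau^{-2d-2}$. This proves the main bound.

For part 1, the excess error is $\mathbb E[\,|f^*|\,\mathbb 1\{\operatorname{sign}\mathcal N_{W_T}\ne\operatorname{sign}f^*\}]$, which is at most $\mathbb E|\mathcal N_{W_T}/p-f^*|$.

For part 2, rotation invariance makes $p$ constant, and $p\ge c\tau^{d-1}$. Dividing the $b_s$ by $p$ replaces $F$ by $F/p$ and gives $B\le C\tau^{-d}$. The error in Corollary 1 is then at most $C\tau^{-2d-1}/\Lambda\le C\tau$. ∎

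## E. Proof of Theorem 6

Let $\psi_0(z)=1-\arccos(z)/\pi$ and $\psi_1(z)=z\psi_0(z)+\sqrt{1-z^2}/\pi$ be the arc-cosine kernels (Cho & Saul, 2009). They satisfy $\psi_1'=\psi_0$. For $\rho=\cos\theta$, define

$$q_0=u,\qquad q_l=\psi_1(\rho q_{l-1}),\qquad p_l=\psi_0(\rho q_{l-1}),\qquad\Theta_\theta(u)=\sum_{l=0}^Lq_l\prod_{j=l+1}^L(\rho p_j).$$

**Lemma 3.** *Let $W$ and $\tilde W$ be independent standard Gaussian parameter vectors, and let $W'=W\cos\theta+\tilde W\sin\theta$. As $m\to\infty$,*

$$\langle\nabla f_W(x),\nabla f_{W'}(x')\rangle\to\Theta_\theta(\langle x,x'\rangle)$$

*in probability, uniformly over unit vectors $x,x'$.*

*Proof.* We adapt the conditioning argument of Arora et al. (2019). Primes refer to $(W',x')$. Let $D_l$ be the diagonal matrix of activation indicators in layer $l$.

Given the earlier layers, the coordinates of $(z_l,z_l')$ are i.i.d. centered Gaussian pairs. Their variances are $\|h_{l-1}\|^2$ and $\|h'_{l-1}\|^2$, and their covariance is $\rho\langle h_{l-1},h_{l-1}'\rangle$. Chebyshev's inequality and induction give

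$$\|h_l\|,\|h_l'\|\to1,\qquad\langle h_l,h_l'\rangle\to q_l,\qquad\tfrac2m\operatorname{tr}(D_lD_l')\to p_l .$$

Let $g_l=\partial f/\partial z_l$. Then $g_L=\sqrt{2/m}\,D_La$ and $g_{l-1}=\sqrt{2/m}\,D_{l-1}W^{(l)\top}g_l$. Hence $\langle g_L,g_L'\rangle\to\rho p_L$.

For $l\ge2$, the forward passes apply the matrix $X_l=[W^{(l)},\tilde W^{(l)}]$ to only two vectors. Let $\Pi_l$ project onto their span, and let $\Gamma_l$ be $X_l$ with its component $X_l\Pi_l$ resampled. Conditionally on the forward passes, $\Gamma_l$ is standard Gaussian and independent of $(g_l,g_l')$. We have

$$(X_l-\Gamma_l)^\top g_l=\Pi_lX_l^\top g_l-\Pi_l\Gamma_l^\top g_l .$$

Both terms have norm $O_P(1)$. To see this, write $g_l=Ma$, where $\|M\|_2=O_P(m^{-1/2})$ and $a$ is independent of $(M,X_l,\Pi_l)$. The matrix $\Pi_lX_l^\top M$ has rank at most two and norm $O_P(1)$, which bounds the first term. The second term is a Gaussian vector in at most two dimensions, with scale $\|g_l\|=O_P(1)$. The same bounds hold for $g_l'$.

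Replacing $X_l$ by $\Gamma_l$ therefore changes $g_{l-1}$ and $g'_{l-1}$ by $O_P(m^{-1/2})$. After the replacement, the coordinates of $(W^{(l)\top}g_l,W'^{(l)\top}g_l')$ are conditionally i.i.d. Gaussian pairs with covariance $\rho\langle g_l,g_l'\rangle$. Hence

$$\langle g_{l-1},g_{l-1}'\rangle-\rho p_{l-1}\langle g_l,g_l'\rangle\to0 .$$

The inner product of the gradients equals $\langle h_L,h_L'\rangle+\sum_{l=1}^L\langle g_l,g_l'\rangle\langle h_{l-1},h_{l-1}'\rangle$, which gives the limit. All bounds are uniform in the inputs, and $\psi_0,\psi_1$ are uniformly continuous. ∎

*Proof of Theorem 6.* We first find the kink. For $u=1$, the identity $\psi_1'(1)=1$ and induction give $1-\rho q_{l-1}=l\theta^2/2+o(\theta^2)$. So $p_l=1-\sqrt l\,\theta/\pi+o(\theta)$, and

$$\Theta_\theta(1)=L+1-\gamma\theta+o(\theta),\qquad\gamma:=\frac1\pi\sum_{l=1}^Ll^{3/2}.$$

For $|u|\le\sqrt{1-\Delta^2}$, all arguments of $\psi_0$ and $\psi_1$ stay in a compact subset of $(-1,1)$. There $\Theta_\theta(u)$ is Lipschitz in $\rho$, so $\Theta_\theta(u)-\Theta_0(u)=O(\theta^2)$ uniformly. We can therefore fix $\theta$ such that $Q=(\Theta_\theta-\Theta_{2\theta})/(\gamma\theta)$ satisfies

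$$|Q(1)-1|+n\sup_{|u|\le\sqrt{1-\Delta^2}}|Q(u)|\le\epsilon/3 .$$

Use the probing schedule with $(\theta_1,\theta_2)=(2\theta,\theta)$ and

$$b_s=\frac{(-1)^s}{2\gamma\theta(\Lambda\nu_s)^L},\qquad s=1,2 .$$

Let $W_0$, $V$ and $\Omega_s$ now refer to one copy of the network, and put

$$U=\frac1{\gamma\theta}\sum_{s=1}^2(-1)^s\sum_jy_j\nabla f_{\Omega_s/\nu_s}(x_j).$$

By Lemma 3, for large $m$ we have $\max_i|\langle\nabla f_V(x_i),U\rangle-y_i|\le2\epsilon/3$ with probability at least $1-\delta/2$.

Fix such an $m$. Consider the event that $\|W_0\|,\|V\|\le1/\zeta$ and that all pre-activations of the samples at $\Omega_1$, $\Omega_2$ and $V$ have absolute value at least $\zeta$. The law of the pre-activations of a unit input does not depend on that input. At each of the three points, they are all nonzero except with probability at most $L2^{-m}$. So for large $m$, some $\zeta>0$ that is independent of the data gives the event probability at least $1-\delta/2$.

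On this event, each map $W\mapsto f_W(x_i)$ is a polynomial with uniformly bounded derivatives on balls of a fixed radius around the three points. The following estimates, as $\Lambda\to\infty$, are therefore uniform.

At times $s=1,2$, both copies are within $O(1/\Lambda)$ of $\Omega_s$, so $\xi_s=-y+O(1/\Lambda)$. The gradient $\nabla f_W$ is positively homogeneous of degree $L$ in $W$. By (3), the two copies end at

$$\Omega_3\pm\tfrac12\Lambda^{-L}U+O(\Lambda^{-L-1}).$$

After division by $\Lambda$, both points are within $O(1/\Lambda)$ of $V$, and they differ by $\Lambda^{-L-1}(U+O(1/\Lambda))$. Since $f_W$ is positively homogeneous of degree $L+1$, the mean value theorem shows that the prediction at $x_i$ is $\langle\nabla f_V(x_i),U\rangle+O(1/\Lambda)$. A sufficiently large $\Lambda$ completes the proof. ∎

## F. Proof of Theorem 7

**The method.** Let $V_1,V_2,V_3$ be independent paired Gaussian matrices. For a unit vector $e\in\mathbb R^3$, define

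$$V_e=\sum_{i=1}^3e[i]\,V_i,\qquad A_e(U)=\nabla\ell(\Lambda V_e+U)-\nabla\ell(\Lambda V_e).$$

Put $\theta=\Delta/(30n)$ and $\Lambda=Cmn^4/(\theta^3\delta)$. Fix a unit vector $e_0$. For each $\alpha\in\{2,3\}^3$, choose unit vectors $e_\alpha,e_\alpha'$ with

$$\angle(e_0,e_\alpha)=\alpha_1\theta,\qquad\angle(e_\alpha,e'_\alpha)=\alpha_2\theta,\qquad\angle(e'_\alpha,e_0)=\alpha_3\theta .$$

They exist because these angles are small and satisfy the strict triangle inequalities. Start at $W_0=\Lambda V_{e_0}$ and iterate

$$W_{t+1}=W_t-\Big(\frac{2\pi}\theta\Big)^3\sum_\alpha(-1)^{\alpha_1+\alpha_2+\alpha_3}A_{e_\alpha}\big(A_{e'_\alpha}(\nabla\ell(W_t))\big).$$

Each iteration uses at most $1+8\cdot4=33$ gradients.

**The residual dynamics.** Let $J_e$ be the Jacobian of the $n$ predictions at $V_e$. Then $\|J_e\|_2\le\sqrt n$. With probability at least $1-\delta/2$, all pre-activations of the samples at the at most 17 matrices $V_e$ have absolute value at least $\delta/(17mn)$.

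On this event, no activation changes as long as $\|U\|_F<\Lambda\delta/(17mn)$. The predictions at $\Lambda V_e+U$ are then exactly $J_eU$, and $A_e(U)=J_e^\top J_eU$. While all displacements obey this bound, we have $\xi_{t+1}=(I-\hat G)\xi_t$, where

$$\hat G=\Big(\frac{2\pi}\theta\Big)^3\sum_\alpha(-1)^{\alpha_1+\alpha_2+\alpha_3}(J_{e_0}J_{e_\alpha}^\top)(J_{e_\alpha}J_{e'_\alpha}^\top)(J_{e'_\alpha}J_{e_0}^\top).$$

**Contraction.** The three factors have means $\bar H_{\alpha_1\theta}$, $\bar H_{\alpha_2\theta}$ and $\bar H_{\alpha_3\theta}$, where $\bar H_\vartheta:=(K_\vartheta(\langle x_i,x_j\rangle))_{ij}$. Replacing each factor by its mean turns $\hat G$ into $G^3$, with

$$G=\frac{2\pi}\theta(\bar H_{2\theta}-\bar H_{3\theta}).$$

Lemma 2 gives $\|G-I\|_2\le3n\theta/\Delta=1/10$. Hence $\|G^3-I\|_2<1/3$.

By Hoeffding's inequality, with probability at least $1-\delta/2$, all 24 factors are within $Cn\sqrt{\log(4n/\delta)/m}$ of their means in spectral norm. The factors and their means have norm at most $n$. Therefore

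$$\|\hat G-G^3\|_2\le Cn^3\theta^{-3}\sqrt{\log(4n/\delta)/m}\le1/6,$$

and so $\|I-\hat G\|_2\le1/2$.

**Induction.** Suppose that $\|\xi_s\|\le2^{-s}\|y\|\le2^{-s}\sqrt n$ for $s\le t$, and that no activation has changed so far. The displacements in the next queries have norm at most $n^2$, and

$$\|W_{t+1}-W_0\|_F\le8\Big(\frac{2\pi}\theta\Big)^3n^3\sum_{s\le t}2^{-s}\le16\Big(\frac{2\pi}\theta\Big)^3n^3 .$$

Both are smaller than $\Lambda\delta/(17mn)$ by the choice of $\Lambda$. So the recursion holds for one more iteration, and $\|\xi_{t+1}\|\le\|\xi_t\|/2$. ∎
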